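# A Randomized Polynomial Time Approximation Scheme for Unit-Demand Location Routing with Uncapacitated Depots in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** In location routing one decides both where to open depots and how to serve the customers from them. Each tour returns to the depot it left and serves at most $k$ customers. The cost consists of the opening costs, a dispatch cost for each tour, and the distance traveled. We give a randomized polynomial time approximation scheme for points in the Euclidean plane, unit demands, and depots of unlimited capacity. The vehicle capacity, the number of candidate depots and the bound on the number of open depots are all part of the input. A special case is the multiple depot problem in the plane, for which Das and Mathieu gave a quasipolynomial time scheme.

**Keywords** Geometric algorithms · Approximation schemes · Vehicle routing · Facility location

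## 1 Introduction

Vehicle routing, as formulated by Dantzig and Ramser [9], takes the depot as given. A distributor must also choose its depots, and the best choice depends on the tours they will support. Location routing treats the two decisions as one problem. It contains the traveling salesman problem, facility location and $p$-median, each of which has a polynomial time approximation scheme (PTAS) in the plane [2, 4, 19]. It also contains capacitated vehicle routing, whose published schemes for general capacity take superpolynomial time.

**Location routing problem.** We are given a multiset $C$ of $n$ customers and a set $D$ of candidate depots, all at rational points of the plane, and positive integers $k$ and $p$. Each $u\in D$ has an opening cost $f_u\ge0$ and a dispatch cost $d_u\ge0$. A *tour* from $u$ is a closed polygon through $u$ that serves at most $k$ customers. It costs its length plus $d_u$.

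A solution opens a set $S\subseteq D$ with $|S|\le p$ and serves every customer by a tour from $S$. An open depot may send any number of tours. We minimize the sum of the opening costs and the tour costs. We write OPT for the minimum and put $N=n+|D|$. When $f=d=0$ and $p=|D|$, this is the multiple depot capacitated vehicle routing problem (CVRP).

**Approximation algorithms.** In general metrics, tour partitioning gives constant factors for CVRP with one depot [14] or many [18]. For opening costs, Harks, König and Matuschke [15] obtained the factor 4.38, since improved by Zhao, Xiao and Wang [21]. For a bound on the number of depots, Gørtz and Nagarajan [13] obtained $12+\epsilon$.

In the plane, CVRP has a PTAS for restricted ranges of $k$, with one depot [1, 5, 14] or a few [6]. Das and Mathieu [10] gave a quasipolynomial time scheme for every $k$ and any number of depots, and asked for a PTAS. For one depot, Jayaprakash and Salavatipour [16] reduced the running time, and Sitters [20] brought it down to $n^{O_\epsilon(\log\log n)}$. The best published polynomial time ratio for one depot and arbitrary $k$ is slightly below 2 [12]. We know of no earlier approximation scheme for Euclidean location routing with arbitrary $k$.

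**Our results.**

**Theorem 1** (Main Theorem) *For every fixed $\epsilon>0$ there is a randomized polynomial time algorithm for location routing in the Euclidean plane, with unit demands and uncapacitated depots, with the following guarantee. Its output is always feasible, and with probability at least $1/2$ it costs at most $(1+\epsilon)\mathrm{OPT}$.*

**Corollary 2** *Unit-demand CVRP in the Euclidean plane has a randomized PTAS for arbitrary capacity and any number of depots, where each tour returns to its own depot and the number of tours is unrestricted.*

**Where previous approaches fail.** A polynomial size dynamic program can spend $O(\log N)$ bits on the boundary of a box, and Arora [3] identified this as the obstacle for CVRP. With one depot, the customers can be split into rings so that all tours have a common scale [1, 20]. Only a constant number of kinds of path then remain [20].

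With many depots, a long tour may pass other depots and serve customers near them. It cannot simply be cut there, because it must return to its own depot. A box may thus be crossed by tours of $\Theta(\log N)$ different scales. Describing the crossings of even one kind of path to the usual accuracy uses the entire budget.

**Overview of our approach.** We group interchangeable paths into *bundles*, and remember only the net flow and total load of each bundle. Two ideas then shorten the description.

First, we *pool* bundles of different scales. In certain boxes their paths are replaced by placeholders, and are collected into a constant number of new bundles. Each path is pooled at most twice, yet only $O_\epsilon(\log^{1/3}N)$ bundles remain in any box. The placeholders are later filled at random, and overloads are handed to a nearby depot.

Second, the bundles crossing a side *share* one description of where the crossings lie. Each bundle records only its fraction of that traffic, at $O(\log^{3/5}N)$ places. An entropy argument shows that this coarse record is accurate enough: the mix of bundles along a line cannot change much at many scales.

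**Related techniques.** Portals are due to Arora [2]. Random cuts in the middle third of a rectangle were used by Kolliopoulos and Rao [17], and rounded distances to facilities by Arora, Raghavan and Rao [4]. Our treatment of connectivity is a form of patching [2, 19]. Cohen-Addad [7] compressed portal flows to obtain a PTAS for capacitated $k$-median in the plane.

Grouping tours by itinerary, keeping one total per group and rebalancing afterwards is Sitters' idea [20]. Dropping an interval of customers, and paying for the repair through an extended objective, come from Das and Mathieu [10]. Pooling uses linear grouping [11], which was applied to tours in [16].

## 2 Preliminaries

We take $1/\epsilon$ to be a large integer, put $\eta=\epsilon^3$, and prove the ratio $1+O(\epsilon)$. The notation $O(\cdot)$ hides absolute constants, and $O_\epsilon(\cdot)$ hides constants that depend on $\epsilon$.

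A walk may pass a customer without serving it, since it can be shortcut later. For $S\subseteq D$ let
$$r_S(x)=\min_{u\in S}\big(|x-u|+d_u/2\big).$$
This function is 1-Lipschitz. A closed walk through $x$ that serves at most $k$ customers becomes a tour at extra cost at most $2r_S(x)$.

A *flux* is a finitely supported integer function on the plane with sum zero. We write $\delta_x$ for the unit mass at $x$. A directed curve from $x$ to $y$ has flux $\delta_x-\delta_y$, and fluxes add. Let $\|\varphi\|$ be the least total length of directed segments with flux $\varphi$. It obeys the triangle inequality and is computed by minimum cost flow.

Let $U$ be a finite set of labeled points, $\#(U)$ its size, and $\#_\alpha(U)$ the number of its points with label $\alpha$. Let $\mathrm{Ent}(U)$ be $\#(U)$ times the entropy, in nats, of the label of a uniformly random point of $U$.

**Lemma 1** (Pinsker's inequality [8]) *If $U$ is partitioned into sets $V$, then $\sum_V\mathrm{Ent}(V)\le\mathrm{Ent}(U)$ and*
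$$\sum_{V,\alpha}\Big|\#_\alpha(V)-\#(V)\frac{\#_\alpha(U)}{\#(U)}\Big|\le\sqrt{2\,\#(U)\Big(\mathrm{Ent}(U)-\sum_V\mathrm{Ent}(V)\Big)} .$$

This is the usual inequality, applied to the joint law of label and part and to the product of its marginals.

## 3 Algorithm for Location Routing

**Algorithm Location-Routing Scheme**

1. For each guess of the cost scale, perturb the instance and draw a random dissection (Sect. 3.1).
2. Compute a plan (Sect. 3.2) with the dynamic program of Sect. 4.
3. Fill the placeholders of the plan at random and remove excess customers (Sect. 6.1).
4. Balance the loads of the tours (Sect. 6.2).

Output: the cheapest solution found.

The following constants depend only on $\epsilon$. Let $t$ be even with $(2/3)^{t/2}\le\eta^3$, and put
$$J=2^{t+1}(4/\eta)^2,\qquad K=J/\eta,\qquad q_0=2tKJ^{J+1},\qquad \Lambda=3^{t+2}.$$

### 3.1 Preprocessing

**Perturbation.** Consider the opening costs and dispatch costs paid by an optimal solution, and the distances from its customers to their depots. Guess the largest of these numbers, $R$. There are polynomially many candidates, and $R\le\mathrm{OPT}\le4nR$. The case $R=0$ is checked directly.

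Delete the depots with $f_u>R$ or $d_u>R$. Move all points to a grid of pitch $\epsilon R/n$, and round each $d_u$ up to a positive multiple of the pitch. This changes the cost of any solution with at most $n$ tours by $O(\epsilon R)$.

In each coordinate, shorten every gap between consecutive values that exceeds $10nR$ to exactly $10nR$. Solutions of cost below $10nR$ cross no such gap and are unaffected. Finally, scale so that the pitch is $\Lambda$, and translate so that all points are centers of unit squares of the integer grid.

The points now lie in a square of side $W=11\Lambda Nn^2/\epsilon$, and $\Lambda\le d_u\le W$ for all $u$. From now on OPT refers to this instance.

Let $L=O_\epsilon(\log N)$ be an integer that is at least $4\log_2(6nW)$ and exceeds a sufficiently large constant depending on $\epsilon$. Choose powers of two $m\in[L/\eta,2L/\eta)$ and $M\in[L^{3/5},2L^{3/5})$. Put $T=\lceil L^{1/3}\rceil$ and $q=4q_0T$.

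**Randomized dissection.** A *grid line* is a horizontal or vertical line with integer coordinate. The root box is the square of side $W$. The size $|Q|$ of a box is the length of its longer side. If $|Q|\ge2$, cut the longer side by a uniformly random grid line in its middle third, independently of all other cuts. The leaves are unit squares, and the depth is at most $L$.

**Property 1**

(a) *Boxes have aspect ratio at most 3. A child of $Q$ has size at least $|Q|/3$, and a box $i$ levels below $Q$ has size at most $(2/3)^{\lfloor i/2\rfloor}|Q|$. Hence the sizes on a descending chain from $Q$ sum to at most $6|Q|$.*

(b) *Suppose $Y(A,\ell)\ge0$ is determined by the cuts at depths smaller than that of $A$. Then*
$$E\sum_AY(A,\mathrm{cut}(A))\le4\,E\sum_A\sum_\ell\frac{Y(A,\ell)}{|A|},$$
*where $\ell$ ranges over the grid lines through the interior of $A$.*

Part (b) holds because the cut of $A$ has at least $|A|/4$ possible positions.

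**Portals and gates.** Divide each side of a box into $m$ equal *portal intervals*, whose ends are its *portals*. Also divide each side into $1/\eta$ equal intervals, called *gates*.

**Access functions.** (following [4]) Let $f$ be nonnegative and 1-Lipschitz, or identically infinite. Round its values at the portals $z$ of $Q$ up to multiples $\hat f(z)$ of $|Q|/m$, and set
$$[f]_Q(x)=\min_z\big(|x-z|+\hat f(z)\big).$$
This function is 1-Lipschitz and at least $f$. On $\partial Q$ it is at most $f+2|Q|/m$.

Given $S$, put $\sigma_Q=[r_{S\cap Q}]_Q$ at a leaf. If $Q$ has children $Q'$ and $Q''$, put
$$\sigma_Q=[\min(\sigma_{Q'},\sigma_{Q''})]_Q,\qquad \rho_{Q'}=[\min(\rho_Q,\sigma_{Q'},\sigma_{Q''})]_{Q'},\tag{1}$$
and define $\rho_{Q''}$ likewise. At the root put $\rho=\sigma$.

**Lemma 2** *We have $\rho_Q\ge r_S$. If $x\in\partial Q$, $u\in S$, and $A$ is a box containing both $Q$ and $u$, then $\rho_Q(x)\le|x-u|+d_u/2+30|A|/m$.*

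*Proof* The lower bound follows by induction from $[f]_Q\ge f$. For the upper bound, follow the segment from $u$ to $x$. It leaves, in increasing order of size, the boxes that contain $u$ but not $Q$. It then enters, in decreasing order, the boxes that contain $Q$ but not $u$. Apply (1) where it meets the boundary of each such box $B$, losing at most $2|B|/m$ each time. By Property 1(a), each of the two chains loses at most $12|A|/m$. If $u\in Q$, use the chain from the leaf of $u$ up to $Q$, followed by one more rounding. ∎

Call $Q$ *near* if $\rho_Q\le100|Q|$ at its lower left corner. Then $r_S=O(|Q|)$ throughout $Q$. So a walk that has both ends in $Q$ and serves at most $k$ customers becomes a tour at extra cost $O(|Q|)$.

### 3.2 Plans

**Definition 1** (Bundle) A *bundle* $\beta$ has a box $B_\beta$, two gates of that box with midpoints $a_\beta$ and $b_\beta$, and $n_\beta\ge1$ walks from $a_\beta$ to $b_\beta$ inside the box. The two gates may coincide. The bundle also has a *tier* in $\{0,1,2\}$ and a flag, *near* or *far*. A near bundle must have a near box, and every bundle of positive tier is near.

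A walk consists of straight segments and, if $\beta$ is near, *slots*. A slot of $\beta'$ is a jump from $a_{\beta'}$ to $b_{\beta'}$, where $\beta'$ has higher tier than $\beta$ and $B_{\beta'}\subseteq B_\beta$. It is a placeholder for one walk of $\beta'$.

The *load* of a walk is the number of customers it serves plus the rates of its slots. The *rate* of a slot of $\beta'$ is the average load of the walks of $\beta'$. The load of a bundle is the total load of its walks.

**Definition 2** (Plan) A *plan* consists of a set $S$ of at most $p$ depots and a family of bundles that serve each customer exactly once, with the following properties.

1. A bundle $\beta$ of positive tier has average load at most $2k$, and at most $n_\beta$ slots of $\beta$ occur. The difference is its number of *spare* walks.
2. The bundles of tier 0 are partitioned into *convoys*. A convoy is a cyclic sequence $\beta_1,\dots,\beta_j$ with $j\le J$ and a common number $\mu$ of walks, where $\mu=1$ or $\mu\ge K$. It has a near box $H$, its *home*, with $B_{\beta_i}\subseteq H$ and $|B_{\beta_i}|\le\eta^3|H|$ for all $i$.
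3. In each convoy, the load of the far bundles plus $1/(1+\eta)$ times the load of the near bundles is at most $\mu k$.

**Definition 3** (Extended objective) The cost of a plan is the sum of its opening costs, the lengths of all its segments, $|B_\beta|/\epsilon$ for each spare walk of a bundle $\beta$, and, for each convoy,
$$\mu\Big(\sum_i|b_{\beta_i}-a_{\beta_{i+1}}|+2\rho_{B_{\beta_1}}(a_{\beta_1})+\epsilon^2|H|\Big).\tag{2}$$

Section 4 defines the *runs* of a dynamic program and their costs. The analysis has three parts, proved in Sects. 4, 5 and 6 respectively.

**Theorem 3** (Dynamic Program) *In polynomial time one can find a cheapest run, and a plan that costs no more than that run.*

**Theorem 4** (Structure Theorem) *A run exists for every dissection. The expected cost of a cheapest run is at most $(1+O(\epsilon))\mathrm{OPT}$.*

**Theorem 5** (Rounding) *A plan of cost $P$ can be converted in randomized polynomial time into a solution of expected cost at most $(1+O(\epsilon))P$.*

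## 4 The Dynamic Program

Counts and numbers of walks are integers at most $2^L$. An integer is *short* if it has at most $\lceil2\log_2L\rceil+1$ significant binary digits. A short integer takes $O(\log L)$ bits to describe. Rounding down to a short integer loses a factor of at most $1+L^{-2}$.

**Networks and records.** A *network* is a multiset of directed segments and slots, together with served customers lying on its segments. Segments that meet are joined there. Slots are joined only at their ends.

A *record* $(\varphi,\mathcal T,\sim,w)$ consists of a flux $\varphi$, a set $\mathcal T$ of closed segments or points called *bars*, an equivalence relation $\sim$ on $\mathcal T$, and a *count* $w$. A network *realizes* the record if:

- its flux is $\varphi$ and its segments cover every bar;
- equivalent bars lie in the same component;
- each of its customers and slots lies in the component of some bar.

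**Gluing.** Records $(\varphi_i,\mathcal T_i,\sim_i,w_i)$, the *parts*, may be glued to a *target* $(\varphi,\mathcal T,\sim,w)$ under two conditions. Let $\approx$ be the equivalence relation on all their bars generated by the relations $\sim_i$ and by intersection. Then $\sim$ must be contained in $\approx$, and every bar of a part must be $\approx$-equivalent to a bar of the target. The cost of gluing is
$$\Big\|\varphi-\sum_i\varphi_i\Big\|+2\cdot\mathrm{length}\Big(\bigcup\mathcal T\setminus\bigcup_i\bigcup\mathcal T_i\Big).\tag{3}$$
Given networks realizing the parts, we realize the target at this extra cost. We add an optimal set of segments for the missing flux, and add the uncovered portions of the target's bars in both directions.

There are three elementary kinds of record.

- A *chord* in a leaf goes from a portal $z$ to a portal $z'$, either straight or through the center. It has flux $\delta_z-\delta_{z'}$ and equivalent bars $\{z\},\{z'\}$. Its count is the number of customers it serves at the center, and it costs its length.
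- A *closing record* for $\beta$ has flux $n_\beta(\delta_{a_\beta}-\delta_{b_\beta})$, the gates of $\beta$ as bars, the trivial equivalence, and a count $w_\beta$.
- A *slot record* for $x\ge1$ slots of $\beta$, with $x$ short, has flux $x(\delta_{a_\beta}-\delta_{b_\beta})$, the gates of $\beta$ as equivalent bars, and count $x\lceil w_\beta/n_\beta\rceil$. It costs twice the length of the gates, and is realized by the slots and the doubled gates.

**Coded fluxes.** A *coded family* on $Q$ has shared data: an integer $\nu\le2^L$ and, for each side, a monotone *staircase* $g_1,\dots,g_m\in\{0,\dots,m\}$.

Each member chooses, for each side, a function $F:\{0,\dots,m\}\to[-\nu,\nu]$. This function is linear between consecutive nodes, has at most $10M$ integer nodes, and takes multiples of $\nu/m^2$ at the nodes. The member also chooses, for each side, whether to use $F(g_i)$ or $F(i)$. It gives the $i$-th portal interval a *height* equal to the nearest integer to that value. Its flux consists of the jumps of the height, going counterclockwise around $Q$.

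**The table specification.** A *configuration* of a box $Q$ contains:

1. the functions $\sigma_Q$ and $\rho_Q$, and the number of depots opened in $Q$;
2. a *waiting list* of at most $q_0$ tier 0 bundles not yet in a convoy, each described by its box $B$, the function $\rho_B$, its gates, its flag, $n_\beta$ and $w_\beta$;
3. at most $q$ records, each with a tier and a flag, whose fluxes form a coded family on $Q$.

At most $q_0$ of the records are far, and near records have short counts. Each record has at most $4/\eta$ bars, and each bar is a union of consecutive portal intervals of one side.

**The recurrence.** When the target is a near record of a configuration, its count must be at least $\sum_iw_i$ rounded down to a short integer. For any other target it must be at least $\sum_iw_i$.

At a leaf we open at most one depot, which determines $\sigma_Q$, and pay its opening cost. The waiting list is empty. Each record is glued from at most $q_0$ chords. The chords together serve all customers of the leaf.

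At any other box $Q$ we take configurations of the two children that satisfy (1) and whose depot numbers add up to that of $Q$. We then do the following.

1. *Close* at most $q_0$ bundles with box $Q$, by specifying their tiers, flags and closing records. Tiers and flags must obey Definition 1, and $w_\beta\le kn_\beta$ if the tier is positive.
2. Glue the targets, which are these closing records and the records of $Q$. Every record of a child is a part of exactly one target, of the same tier and flag. A near record of $Q$ may also take one slot record from each bundle of higher tier closed at $Q$. At most $n_\beta$ slots of $\beta$ are taken in all, and we pay for the spare walks.
3. Merge the children's waiting lists and add the new tier 0 bundles. Arrange some members into convoys with home $Q$ that satisfy condition 2 of Definition 2 and $\sum_iw_{\beta_i}\le\mu k$, and pay (2) for each. The remaining members form the waiting list of $Q$.

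All gluings, chords and slot records are paid for. A *run* consists of such choices at all boxes. The root must have no records, an empty waiting list, at most $p$ depots, and $\rho=\sigma$.

**The runtime.** Adjacent rounded values of an access function differ by at most one unit, and finite values are $O(W)$. So an access function takes $O(m+L)$ bits. The staircases take $O(m)$ bits. The waiting list, the closing records and the far counts take $O_\epsilon(L)$ bits. Everything else in the records takes
$$O_\epsilon(qM\log L)=O_\epsilon(L^{14/15}\log L)$$
bits.

The assignment of parts to targets, the chords and the slot numbers take $O_\epsilon(q\log L)$ bits. The numbers of customers on the chords need not be enumerated. It suffices to check that the largest numbers allowed by the target counts add up to at least the number of customers in the leaf.

Thus each of the $O(W^2)$ boxes has $2^{O_\epsilon(L)}=N^{O_\epsilon(1)}$ configurations and transitions, and a cheapest run is found bottom-up. Lengths are computed to polynomial precision, with negligible loss.

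**From a run to a plan.** Build networks for all records bottom-up. Each lies inside its box.

Consider a network that realizes the closing record of $\beta$. Its flux forces $a_\beta$ and $b_\beta$ into one component, and this component contains all its customers and slots. Subdivide the segments where they meet. By Euler's theorem the component splits into $n_\beta$ walks from $a_\beta$ to $b_\beta$, some of which may be trivial if $a_\beta=b_\beta$. Discard the other components.

The load of a far network is at most its count. By induction, the load of a near network in a box of height $h$ is at most $(1+L^{-2})^{h+1}$ times its count. Indeed, closing records are not rounded, so each level adds at most one rounding. This factor is at most $1+\eta$. Hence Definition 2 holds, and every term of Definition 3 has been paid. This proves Theorem 3. ∎

## 5 Proof of the Structure Theorem (Theorem 4)

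Fix an optimal solution with depot set $S$. We may assume that it opens at most one depot at each point and has no empty tour. We construct a run that opens $S$. The cuts are revealed in order of depth, and everything created in a box is determined by the cuts at smaller depths.

### 5.1 Polygons

Let $\tau$ be a tour of cost $c$. Note that $c\ge\Lambda$. Follow $\tau$ down the dissection as long as its vertices stay in one box.

If it reaches a box of size at most $c/\epsilon$, it is *regular*. It is then *born* at the first such box $H$.

Otherwise its vertices are first separated by the cut of a box $A$ with $|A|>c/\epsilon$. Put $s=\max(c,|A|/m)$, which is less than $|A|$. For each maximal box $H$ of size at most $s$ that contains customers of $\tau$, shortcut $\tau$ to those customers. The resulting polygon is born at $H$. These boxes are disjoint and have sides at least $s/9$, so there are $O(1)$ of them.

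A box is *active* if it contains a customer whose polygon is not born at a proper ancestor. Birth boxes are active, and so are all ancestors of an active box.

**Lemma 3** *Active boxes are near and have size at least $\Lambda/3$.*

*Proof* Let $Q$ be active because of a customer of $\tau$, and let $u$ be the depot of $\tau$. If $\tau$ lies inside $Q$, then either $Q$ is the root or its parent has size greater than $c/\epsilon$. In both cases $\Lambda\le d_u\le3|Q|$, and Lemma 2 applies with $A=Q$.

Otherwise $\tau$ was cut at a box $A$, and the parent of $Q$ has size greater than $s\ge\Lambda$. Lemma 2 bounds $\rho_Q$ on $\partial Q$ by $\sqrt2|Q|+s/2+30s$, which is less than $100|Q|$. ∎

The $2^t$ boxes $t$ levels below a birth box $H$ are its *cells*. By Lemma 3 they exist and are not leaves. Their sizes are at most $\eta^3|H|$.

At birth, give the polygon a detour to the center of a unit square of $H$, at distance between $\eta|H|$ and $2\eta|H|$ from one of its vertices. The polygon then lies in no single cell. Also bend its edges by a negligible amount, so that all crossings with grid lines are distinct and in general position.

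Choose a *base cell* $B$ for each polygon. For a regular tour it is the cell containing the depot. Otherwise it is any cell that the polygon meets.

**Lemma 4** *In expectation, the sum over all polygons of*
$$\mathrm{length}+2\max_{\partial B}\rho_B+\epsilon^2|H|$$
*is at most $1+O(\epsilon)$ times the total cost of the optimal tours.*

*Proof* By Lemma 2, a regular tour contributes at most $c+O(\epsilon^2|H|)=(1+O(\epsilon))c$, and any other tour contributes $O(s)$. The cut of $A$ separates the vertices of $\tau$ with probability at most $2c/|A|$. The expected contribution of the second case is therefore at most a constant times
$$E\sum_{A}\frac{c}{|A|}\Big(c+\frac{|A|}{m}\Big)=O(\epsilon+L/m)\,c=O(\epsilon)\,c,$$
where $A$ runs over the chain of boxes that contain $\tau$ and have size greater than $c/\epsilon$. ∎

Let $\xi$ be the total number of crossings of polygons with grid lines. Then $\xi\le6nW$, and $\xi$ is at most $\sqrt2$ times the total length of the polygons. Hence $E\xi=O(\mathrm{OPT})$.

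### 5.2 Bundles and Pooling

A *piece* of a curve in a box is a maximal subcurve inside the box. We now specify which bundles the run closes. To each we attach a set of directed pieces of polygons, its *legs*. All legs of a bundle have their ends in its two gates.

**Tier 0.** Take a polygon born at $H$, and form a multigraph whose vertices are the gates of the cells of $H$. Each piece in a cell is an edge between the gates containing its ends. Each passage from one cell to the next is a *link* between the two gates involved, with length the distance between their midpoints. This multigraph is connected and Eulerian.

While some cell has three piece edges with the same ends, concatenate them into one, reversing pieces as necessary. At most $J$ piece edges remain. Take an Euler circuit that starts with a piece edge of the base cell. It orients every piece. The sequence of triples (cell, first gate, last gate) of its piece edges is the *type* of the polygon. There are at most $J^J$ types.

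If at least $K$ polygons born at $H$ share a type, they form one convoy, and $\mu$ is their number. Otherwise each forms a convoy with $\mu=1$. The $i$-th bundle of the convoy has the box and gates of the $i$-th triple. Its legs are the pieces in the $i$-th edges of the convoy's polygons. It is flagged near exactly when its box is active.

**Pooling.** Let $B$ be an active box whose depth is divisible by $T$. Consider the bundles that were created at proper ancestors of $B$ and have not been pooled at a proper ancestor of $B$.

- If the depth is not divisible by $T^2$, *pool* those of tier 0 into new bundles of tier 1.
- If the depth is divisible by $T^2$, pool those of tiers 0 and 1 into new bundles of tier 2.

The pooled bundles are near, because their boxes are ancestors of $B$ and hence active.

To pool, take the pieces in $B$ of the legs of these bundles, and group them by their ordered pair of gates. Suppose a pair has $e$ pieces. If $e\le1/\eta$, each piece becomes the only leg of a new bundle with one walk, and is *replaced* by a slot of that bundle.

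Otherwise put $\gamma=\lceil\eta e\rceil\le2\eta e$. Sort the pieces by decreasing number of customers. Divide them in this order into groups $G_1,\dots,G_j$ of size $\gamma$, the last possibly smaller, and put $G_{j+1}=\emptyset$. Each $G_i$ becomes the set of legs of a new bundle with $\gamma$ walks. Each piece of $G_i$ is replaced by a slot of the bundle of $G_{i+1}$. This construction has two properties.

- The number of customers on a replaced piece is at least the number on the legs of the replacing bundle, divided by that bundle's number of walks.
- At most $2\gamma$ walks are spare, and the number of walks exceeds the number of legs by at most $2\gamma$.

A bundle *has a record* at $Q$ if it was created at a proper ancestor of $Q$ and was not pooled at a proper ancestor of $Q$. It is *live* at $Q$ if it has records at the children of $Q$. Its pieces in $Q$ are the pieces of its legs.

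**Lemma 5** *At each box, at most $q$ bundles have a record, and at most $q_0$ of these are far. At most $q_0$ bundles are closed there, and at most $q_0$ are waiting.*

*Proof* A home accounts for at most $KJ^{J+1}$ bundles, and a pooling creates at most $JK$. The homes of the bundles waiting at a box lie within $t$ levels above it. This proves the last sentence.

Let $j$ be the depth of the deepest active proper ancestor of $Q$. The tier 0 bundles with a record at $Q$ were created at depths from $T\lfloor j/T\rfloor$ to $j+t$, and the far ones at depths above $j$. Those of tier 1 were created at multiples of $T$ between $T^2\lfloor j/T^2\rfloor$ and $j$. Those of tier 2 were created at multiples of $T^2$. Altogether there are at most $3T+t+1\le4T$ depths. ∎

Let $X_1=\sum_\beta|B_\beta|\cdot(\text{number of legs of }\beta)$. Let $X_2=\sum_A|A|\cdot(\text{number of crossings of the cut of }A)$. Let $\nu_Q$ be the number of crossings of polygons with $\partial Q$. By Property 1(a), $\sum_Q\nu_Q|Q|=O(X_2)$.

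**Lemma 6** *$EX_1=O(\mathrm{OPT})$ and $EX_2=O(L\cdot\mathrm{OPT})$.*

*Proof* A polygon crosses only the cuts of its birth box and of boxes below it. These cuts are drawn after the polygon is fixed. By Property 1(b), each depth contributes at most $4E\xi$ to $EX_2$.

The legs that come from one polygon are its pieces at three depths, all known at birth. They are the depth of its cells and the next multiples of $T$ and of $T^2$. A piece in a box $B$ of depth $j$ starts on the cut of a box $A$ of some depth $i<j$, and $|B|\le(2/3)^{\lfloor(j-i)/2\rfloor}|A|$. Applying Property 1(b) and summing the geometric series gives $EX_1=O(E\xi)$. ∎

### 5.3 Coding the Fluxes

Fix a box $A$ and a grid line $\ell$ through its interior. For $y\in\ell\cap A$, let $g(y)$ be the number of crossings of $\ell\cap A$ before $y$ by bundles live at $A$. Let $h_\beta(y)$ be the number of those that belong to $\beta$, counted with signs according to direction.

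Let $\Delta$ be the power of two in $[|A|,2|A|)$. Intersect $\ell\cap A$ with the dyadic intervals of length $\Delta/M$ to obtain *coarse* intervals. Those of length $\Delta/M^4$ give *fine* intervals. There are at most $M+1$ coarse intervals.

Let $F_\beta$ be the piecewise linear function that interpolates the values $F_\beta(g(y))=h_\beta(y)$ at the ends $y$ of the coarse intervals. Every crossing belongs to one bundle, so
$$\sum_\beta|F_\beta(v)-F_\beta(v')|\le|v-v'|.\tag{4}$$
Define
$$\mathrm{err}(A,\ell)=\sum_\beta\int_{\ell\cap A}|h_\beta-F_\beta\circ g|.$$
This quantity is determined before the cut of $A$ is drawn.

The trivial bound on the total error has a factor $L/M$. The next lemma replaces $L$ by about $\sqrt L$.

**Lemma 7** *$E\sum_A\mathrm{err}(A,\mathrm{cut}(A))=O(\sqrt L\log L/M)\,\mathrm{OPT}$.*

*Proof* Fix the entire dissection. We label each crossing $x$ of a polygon with a grid line. For each tier, the label records the bundle of that tier that has $x$ on a leg and in the interior of its box, if there is one. The bundle is named by the depth of its box and its index within that box. The label also records the direction of the crossing, if the crossing lies on such a leg. There are at most $L^7$ labels.

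For crossings in the interior of a given box $A$, the label determines whether the crossing belongs to a bundle live at $A$. If so, it determines that bundle and the direction. Call such labels live, and let $\#'$ count the crossings with live labels.

For a coarse interval $U$ and a fine interval $V\subseteq U$, put
$$e_\alpha(V)=\#_\alpha(V)-\#(V)\frac{\#_\alpha(U)}{\#(U)},\qquad D(U)=\sum_{V,\alpha}|e_\alpha(V)| .$$
We may ignore intervals $U$ without live crossings. For live $\alpha$,
$$\#_\alpha(V)-\#'(V)\frac{\#_\alpha(U)}{\#'(U)}=e_\alpha(V)-\frac{\#_\alpha(U)}{\#'(U)}\sum_{\alpha'\text{ live}}e_{\alpha'}(V).$$
So the absolute values of the left sides sum, over $V$ and live $\alpha$, to at most $2D(U)$.

At an end of a fine interval, $h_\beta-F_\beta\circ g$ is a signed partial sum of the left sides for the labels of $\beta$. Hence $\sum_\beta|h_\beta-F_\beta\circ g|\le2D(U)$ there. Inside $V$ this sum grows by at most $2\#(V)$. Therefore
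$$\mathrm{err}(A,\ell)\le\frac{2\Delta}{M}\sum_UD(U)+\frac{2\Delta}{M^4}\,\#(\ell\cap A).\tag{5}$$

Choose $\omega=O(\log L)$ so that descending $\omega$ levels reduces size by a factor of at least $2M^3$. For a fixed line $\ell$, consider the boxes of depth $j$ whose interior meets $\ell$. Let $C_j$ and $C'_j$ be the sums of Ent over their coarse and their fine intervals respectively.

The coarse intervals at depth $j+\omega$ are disjoint subsets of fine intervals at depth $j$. Lemma 1 gives $C_{j+\omega}\le C'_j$, and so
$$\sum_j(C_j-C'_j)\le\sum_{j<\omega}C_j\le7\omega\,\#(\ell)\ln L .$$
Also $\sum_{A,\ell,U}\#(U)\le(L+1)\xi$. Lemma 1 and the Cauchy–Schwarz inequality now give
$$\sum_{A,\ell,U}D(U)=O(\xi\sqrt L\log L).$$
By (5), for every dissection,
$$\sum_{A,\ell}\frac{\mathrm{err}(A,\ell)}{|A|}=O\Big(\frac{\sqrt L\log L}{M}+\frac{L}{M^4}\Big)\xi .$$
Property 1(b) completes the proof. ∎

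Let $\varphi_{Q,\beta}$ be the flux of the pieces of $\beta$ in $Q$.

**Lemma 8** *On each box $Q$ there is a coded family $(\hat\varphi_{Q,\beta})$, indexed by the bundles with a record at $Q$, such that*
$$E\sum_{Q,\beta}\|\hat\varphi_{Q,\beta}-\varphi_{Q,\beta}\|=O(\eta)\,\mathrm{OPT}.$$

*Proof* Let $h_{Q,\beta}$ be the cumulative sum of $\varphi_{Q,\beta}$ counterclockwise around $\partial Q$. It is integer valued and bounded by $\nu=\nu_Q$ in absolute value. The difference of two height functions is a flow along $\partial Q$ whose flux is the difference of their fluxes. It therefore suffices to approximate $h_{Q,\beta}$ in $L^1(\partial Q)$.

Two final roundings are harmless. Rounding node values to multiples of $\nu/m^2$ costs $O(q\nu|Q|/m^2)=O(\nu|Q|/m)$ for the whole box. Rounding heights to the nearest integer at most doubles the error, because $h_{Q,\beta}$ is an integer.

Sides on the boundary of the root have no crossings, and are coded by a constant. Any other side $I$ of $Q$ lies on the cut of an ancestor $A$. Call a bundle *old* on $I$ if it was live at $A$.

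*Old bundles, with $A$ at most $\omega$ levels above $Q$.* On $I$ we have $h_{Q,\beta}=\text{const}\pm h_\beta$. The function $g$ ranges over an interval $[v,v+e]$ with $e\le\nu$. Let $g_i=\lfloor m(g(y_i)-v)/e\rfloor$, where $y_i$ is a point of the $i$-th portal interval, and let $g_i=0$ if $e=0$. Then $v+g_ie/m$ approximates $g$ with $L^1(I)$ error at most $2\nu|Q|/m$.

Give $\beta$ the function $j\mapsto\text{const}\pm F_\beta(v+je/m)$, truncated to $[-\nu,\nu]$ and evaluated on this staircase. It needs at most $10M$ integer nodes, and truncation does not increase the error. By (4), the total error of these bundles on $I$ is at most the part of $\mathrm{err}(A,\mathrm{cut}(A))$ that lies on $I$, plus $2\nu|Q|/m$. Each point of a cut is charged by at most $2\omega$ boxes.

*All other cases.* Use the form $F(i)$, and approximate $h_{Q,\beta}$ by a constant on each of $M$ equal parts of $I$. The error is at most $|Q|/M$ per end of a piece. For old bundles, the boxes more than $\omega$ levels below $A$ charge a crossing $O(|A|/M^4)$ in total. If $\beta$ is not old, then $I\subseteq\partial B_\beta$ and the ends are ends of legs. Each is charged $O(|B_\beta|/M)$ in total.

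The whole error is thus
$$O\Big(\omega\sum_A\mathrm{err}(A,\mathrm{cut}(A))+\frac{X_2}{m}+\frac{X_2}{M^4}+\frac{X_1}{M}\Big).$$
By Lemmas 6 and 7, its expectation is $O(L^{-1/10}\log^2L+\eta)\mathrm{OPT}$. This is $O(\eta)\mathrm{OPT}$ by the choice of $L$. ∎

### 5.4 The Run and Its Cost

The record of $\beta$ at $Q$ has flux $\hat\varphi_{Q,\beta}$. Its bars are defined side by side. On a side $I$, a *gap* is the interval between two consecutive ends of pieces of $\beta$. It is *small* if its length is at most $\eta|I|$. The bars on $I$ are the components of the union of those portal intervals that contain an end or meet a small gap.

There are at most $1/\eta$ bars per side, and each contains an end of a piece. The relation $\sim$ is generated by joining the two bars at the ends of each piece.

**The gluings are legal.** If $\beta$ is live at $Q$, glue its records in the two children to its record at $Q$, or to its closing record if $Q=B_\beta$. A piece in $Q$ is a chain of pieces in the children. Consecutive members of the chain share a point, so the bars containing that point intersect. The two ends of the chain lie in bars of the target. This gives both gluing conditions.

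If $\beta$ is pooled at $Q$, glue its record from the slot records of the bundles that replace its pieces. Round each number of slots down to a short integer, which keeps it positive. The ends of each piece lie in the gates of its slot record, so both conditions hold again.

At a leaf, choose pieces that form a spanning forest of the relation $\sim$. If $\beta$ serves customers there, also include one piece through the center, which will serve all of them. Replace the chosen pieces by chords, moving each end to an end of its portal interval.

Give every record the least count that is allowed. By induction, this count is at most the number of customers on the corresponding pieces. At a pooling this uses the first property of the grouping, and the fact that the number of customers on a piece is an integer. It follows that $w_\beta\le kn_\beta$ for positive tiers, and that $\sum_iw_{\beta_i}\le\mu k$ for convoys. Together with Lemmas 3 and 5, this shows that we have a run.

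**Lemma 9** *The second term of (3), summed over the records of all configurations, has expectation $O(\eta)\mathrm{OPT}$.*

*Proof* The portal intervals that contain an end contribute $O(X_2/m)$. Every other portal interval of a bar lies inside a small gap.

Fix a bundle, a gap, and one side of the line containing the gap. The boxes on that side that have the gap on their boundary form a chain. A gap that is small in one box of the chain is small in all higher ones. So it is newly covered at most once.

Gaps on $\partial B_\beta$ contribute $O(\eta X_1)$. Any other gap lies on the cut of a box $A$ at which $\beta$ is live, and is paid for only if its length is at most $\eta|A|$.

Apply Property 1(b). Consider two consecutive crossings of the legs of $\beta$ with a grid line, at distance $\lambda$. They contribute $\sum_A\lambda/|A|$, summed over the chain of boxes that contain both and have $|A|\ge\lambda/\eta$. This sum is $O(\eta)$. Each crossing lies in at most three bundles, so there are at most $3\xi$ such pairs. ∎

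**The remaining costs.** The exact fluxes $\varphi_{Q,\beta}$ add up from children to parent. Each coded flux is used once as a target and once as a part, so Lemma 8 bounds the cost of coding.

At the leaves, the chords and the transport of the flux of the unchosen pieces cost at most the total length of the polygons plus $O(X_2/m)$.

The following items cost $O(\eta X_1)$ in total:

- moving the ends of legs to gate midpoints, in closing records and in slot records;
- covering the gates;
- transporting the flux of walks that have no leg, and of slots lost in rounding;
- the first term of (2), which for each polygon is at most the length of its links.

Spare walks cost $O(\eta X_1/\epsilon)$. Lemma 4 bounds the length of the polygons together with the other two terms of (2). The opening costs are those of the optimum. By Lemma 6, the expected total is at most $(1+O(\epsilon))\mathrm{OPT}$. This proves Theorem 4. ∎

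## 6 Proof of Main Theorem 1

We first prove Theorem 5. For a convoy with home $H$, write $\kappa=\eta^3|H|$. By (2), the sum of $\mu|H|$ over all convoys is at most $P/\epsilon^2$. An extra cost of $O(\eta\mu|H|)$ per convoy therefore adds up to $O(\epsilon P)$.

### 6.1 Filling the Slots

**Lemma 10** *At expected extra cost $O(\epsilon P)$, we can serve some customers by feasible tours and leave each convoy with no slots and at most $\mu k$ customers. Its walks keep their endpoints and serve only customers of their own boxes.*

*Proof* For each bundle of positive tier, independently, assign its slots to distinct walks of the bundle uniformly at random. Substitute the walks, first for tier 1 and then for tier 2. Each substitution preserves expected loads.

A spare walk ends up with at most $2k$ customers in expectation. Cut it into stretches of at most $k$ customers and make each a tour. Its box $B$ is near, so the expected cost is $O(|B|)$. By Definition 3, this adds up to $O(\epsilon P)$.

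*Detaching heavy walks.* Fix a convoy. Let $y_0\le2\mu k$ be the load of its near bundles, and put $\theta=\eta^2y_0$. If $y_0=0$, the convoy already meets the requirement, so assume $y_0>0$.

In each of the two stages, *detach* every incoming walk whose load exceeds $\theta$, and put a straight segment in its slot. Let $y_i$ be the near load retained after stage $i$.

Condition on the earlier stage. Then $y_i-y_{i-1}$ has nonpositive mean. Draws without replacement are nonpositively correlated, and the retained loads are at most $\theta$. So its variance is at most $\theta y_{i-1}$. It follows that
$$Ey_i\le y_0,\qquad E(y_i-y_{i-1})^+\le\sqrt{\theta y_0}=\eta y_0 .$$

In expectation, at most $2/\eta^2$ walks are detached, and they end up with at most $y_0$ customers. Each lies in a near box of size at most $\kappa$. Serving them by tours of their own and adding the straight segments costs $O(\kappa/\eta^2+\kappa\mu)=O(\eta\mu|H|)$ in expectation.

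*Trimming.* Let $y^*$ be $\mu k$ minus the load of the far bundles. Then $y^*\ge y_0/(1+\eta)$. The excess $Z=(y_2-y^*)^+$ has $EZ\le3\eta y_0$. When $Z>0$ we have $y_2\ge y_0/2$. Hence $E[Z/y_2]\le6\eta$, where the ratio is taken to be zero if $Z=0$.

Join all walks of the convoy into one closed walk, going $\mu$ times around its itinerary and using the segments counted in (2). Its *skeleton* is the same closed walk before substitution, with every slot drawn as a straight segment. The skeleton is not random, and it contains all customers of far bundles. The skeletons have total length at most $P$, since distinct slots stand for distinct walks with the same endpoints.

Call the $y_2$ customers of near bundles *near customers*. Give each a position on the skeleton: its own position, or the start of the slot whose substitution brought it in. Choose $Z$ cyclically consecutive near customers, starting at a uniformly random one. Split them into $\lceil Z/k\rceil$ sequences of at most $k$.

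For each sequence, move the stretch of the closed walk between its first and last customers to a new tour, which serves the sequence. In the convoy, replace that stretch by the corresponding portion of the skeleton. The endpoints of the convoy's walks and its far customers are retained.

Every near customer $x$ is within $O(\kappa)$ of its position and has $r_S(x)=O(\kappa)$. Each sequence therefore costs twice its portion of the skeleton, plus $O(\kappa)$. Given the substitutions, each point of the skeleton is used with probability at most $Z/y_2$. The expected cost is $O(\eta)$ times the length of the skeleton, plus $O(\kappa\mu)$. ∎

### 6.2 Balancing the Convoys

A convoy with $\mu=1$ is now a feasible tour, and (2) pays for its depot. For the other convoys we use the following lemma, a variant of the rebalancing in [20].

**Lemma 11** *A convoy with $\mu\ge K$, no slots and at most $\mu k$ customers can be turned into feasible tours. The extra cost is $O(\eta)$ times its length, plus $O(\eta\mu|H|)$.*

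*Proof* Put $k'=\lceil\eta k\rceil$. Cut each walk of each bundle $\beta$ into stretches of at most $k'$ customers. Extend the first stretch to $b_\beta$, and close the others into loops at $a_\beta$. There are at most $\mu/\eta$ cuts, and each costs $O(\kappa)$.

We build $\mu$ circuits that follow the itinerary. Process the bundles in turn, giving each circuit one walk, with heavier walks going to currently lighter circuits. Then give each loop to a currently lightest circuit. Both operations keep all loads within $k'$ of one another.

If some circuit has more than $k$ customers, another has fewer than $k$. So every circuit exceeds $k$ by some $Z\le k'-1\le\eta k$.

In an overloaded circuit, some $Z$ consecutive customers span at most an $\eta$ fraction of its length. Drop them. Let $\beta$ be the bundle in which the first of them was served. Serve the dropped customers by a loop at $a_\beta$, whose length is at most twice their span plus $O(\kappa)$. The circuits are now feasible, and (2) pays for their depots.

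For each of the at most $J$ bundles, concatenate its loops of dropped customers and cut the result into stretches of at most $k$ customers. There are at most $\eta\mu+J\le2\eta\mu$ stretches in all. Since $H$ is near, each becomes a tour at extra cost $O(|H|)$. ∎

Lemmas 10 and 11 prove Theorem 5.

For the correct guess of $R$, Theorems 3, 4 and 5 always produce a feasible solution of the perturbed instance, with expected cost $(1+O(\epsilon))\mathrm{OPT}$. Its cost is never below OPT. By Markov's inequality, it is at most $(1+O(\epsilon))\mathrm{OPT}$ with probability at least $1/2$.

Such a solution crosses no shortened gap. After empty tours are deleted, undoing the perturbation adds $O(\epsilon R)$, and $R$ is at most the original optimum. Rescaling $\epsilon$ proves Theorem 1. Corollary 2 is the case $f=d=0$, $p=|D|$. ∎

## 7 Conclusion

We have given a randomized PTAS that chooses depots and tours together, for unit demands and uncapacitated depots in the plane. Its exponent grows very quickly with $1/\epsilon$, so it is not a practical algorithm.

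The proof does not cover two natural extensions. The first is higher dimension. There a face of a box has $\log^{d-1}N$ portals, and even the shared description of the crossings is too long. The scheme of Das and Mathieu works in every fixed dimension, and ours replaces it only in the plane. The second is a limit on the customers or tours of each depot. Our repairs send additional tours from nearby depots, which such a limit may forbid.
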